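# Black-Box Optimization with the Optimal Exponential Convergence Rate in Every $\ell_p$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast exponential convergence can be for a black-box function on $[0,1]^D$ whose gap to its maximum lies between two multiples of $\|x-x^*\|_p^\alpha$. This is the setting of the regret bound $O(\lambda^N)$ of Kawaguchi, Kaelbling and Lozano-Pérez [1]. We give one deterministic algorithm that is told none of the parameters. For *every* $p\in[1,\infty]$, its rate matches a lower bound for all randomized algorithms, up to a factor polynomial in $D$ and a relative change of $O(1/D)$ in the condition number $\kappa$. Its cost per halving of the regret is exponentially smaller than the volume ratio $\kappa^D$ that underlies earlier bounds. We also find, for every $p$, the threshold on $\kappa$ below which this cost is polynomial in $D$.

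## 1 Introduction

We study the maximization of a deterministic function $f:\Omega\to\mathbb R$ on $\Omega=[0,1]^D$, accessed only through its values. If $x^*$ is a maximizer and $x_1,\dots,x_N$ are the evaluated points, the simple regret is $r_N=f(x^*)-\max_{n\le N}f(x_n)$.

The regret can decay exponentially when $f$ falls away from $x^*$ at a definite order. De Freitas et al. [2] obtained a nearly exponential rate under a Gaussian process (GP) prior. Kawaguchi et al. [1] combined a GP with hierarchical partitioning in the IMGPO algorithm. Their main theorem gives, with high probability under the GP,
$$r_N=O(\lambda^{N+N_{gp}}),\qquad \lambda=3^{-\alpha/(2CD\bar\rho_t)}.$$
Here $N_{gp}$ counts evaluations replaced by GP estimates, $\bar\rho_t$ depends on the run and may grow with $N$, and $C$ is a packing constant that is at least exponential in $D$. They identify the approach of $\lambda$ to one in high dimension as a remaining challenge.

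In this paper, we find how much of this deterioration is unavoidable. We replace $C\bar\rho_t$, up to a polynomial factor, by a geometric constant of the norm that we call the *splitting number*. We prove that the same constant limits every algorithm, and we estimate it for all $p$. The results concern the number of evaluations of $f$. We do not claim computational efficiency.

## 2 Optimization with an Unknown Bound

**Assumption 1.** (Unknown two-sided bound) There exist $x^*\in\Omega$, $L>0$, $\alpha>0$, $\theta\in(0,1)$ and $p\in[1,\infty]$, all unknown, such that for all $x\in\Omega$,
$$\theta L\|x-x^*\|_p^\alpha\le f(x^*)-f(x)\le L\|x-x^*\|_p^\alpha .$$

This is Assumptions 1 and 2 of [1] for a semi-metric $\ell$ comparable to $L\|\cdot\|_p^\alpha$. The statement in [1] asks only for $\ell\le L\|\cdot\|_p^\alpha$, but its proof treats $\ell$-balls as norm balls. Some such condition is needed. Otherwise the choice $\ell=L\min(\|\cdot\|_p,r)^\alpha$ admits a flat function with one arbitrarily narrow peak.

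Define the *condition number* $\kappa=\theta^{-1/\alpha}$ and the function $g(x)=((f(x^*)-f(x))/L)^{1/\alpha}$. Assumption 1 then reads
$$g(x)\le\|x-x^*\|_p\le\kappa\, g(x).\tag{1}$$

The standard way to use (1) is by covering. A point with $g\le R$ confines $x^*$ to a ball of radius $\kappa R$, and sampling this ball at resolution $R/2$ yields a point with $g\le R/2$. Such a cover has at least $\kappa^D$ points. The packing constants in the analysis of partitioning methods arise in the same way.

## 3 Annulus Elimination Optimization

### 3.1 Overview

A cover relies on one of its points landing near $x^*$. However, (1) says more: every evaluation places $x^*$ in an annulus around the evaluated point. A poor value excludes nearby candidates, and a good value excludes distant ones. Our algorithm, Annulus Elimination Optimization (AEO), evaluates a point at which either outcome excludes many candidates.

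Given a norm and a ratio $K>1$, a *split* is a pair $(x,h)\in\mathbb R^D\times[0,\infty)$. Its *inner* and *outer* sets are
$$\{z:\|z-x\|\le h\}\quad\text{and}\quad\{z:\|z-x\|\ge Kh\}.$$
Its *weight* under a measure is the smaller of their two masses. An open annulus around $x$ with radius ratio $K$ cannot meet both sets.

### 3.2 Description of Algorithm

AEO shares its budget among guesses $q$ of $p$, guesses $K$ of $\kappa$, and resolutions $M$. Each guess keeps a point $x_0$ and a radius $R$, aims to maintain $g(x_0)\le R$, and proceeds as follows:

(i) Halve $R$ repeatedly by covering.

(ii) Identify the smallest face of $\Omega$ that contains $x^*$. For small $R$, the boundary no longer obstructs a search within this face.

(iii) Halve $R$ repeatedly by elimination.

Elimination needs $g$, which depends on the unknown $f(x^*)$, $L$ and $\alpha$. We show that, within one halving, a single extra evaluation reduces these unknowns to a short list of calibrations. The length of the list does not grow as $R$ shrinks. AEO tries the whole list and never needs to know which entry was right.

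### 3.3 Technical Detail of Algorithm

Let $B_q(x,r)$ be the closed $\ell_q$ ball, and let $\mathcal E_M=\{e^{j/M}:j\in\mathbb Z,\ |j|\le M^2\}$. A point outside $\Omega$ is clipped to $\Omega$ coordinatewise before it is evaluated or returned. A call that runs out of budget is abandoned, leaving $x_0$ and $R$ unchanged.

**Algorithm 1: AEO.** For each epoch $\tau=1,2,\dots$, run lines 1–4 for every triple $(M,q,K)$ such that $M\ge1$ is an integer, $n:=\lfloor 2^\tau/(8M^5)\rfloor\ge1$, $1/q\in\{0,1/M,\dots,1\}$, and $1<K\in\mathcal E_M$.

1. Set $x_0$ to the center of $\Omega$, and set $R\leftarrow D$.
2. With a budget of $n$ evaluations, repeat: $x_0\leftarrow\mathrm{Cover}(x_0,R)$, $R\leftarrow R/2$.
3. Move each coordinate of $x_0$ that is within $KR$ of $\{0,1\}$ to a nearest endpoint, and freeze it. Let $H\subseteq\mathbb R^D$ be the affine space of points that agree with $x_0$ in the frozen coordinates. Set $R\leftarrow KR$.
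4. With a new budget of $n$ evaluations, repeat: $x_0\leftarrow\mathrm{Eliminate}(x_0,R)$, $R\leftarrow R/2$.

**Cover$(x_0,R)$.** Evaluate the points of $x_0+RD^{-1/q}\mathbb Z^D$ in $B_q(x_0,(K+\frac12)R)$, and return the best.

**Eliminate$(x_0,R)$.**

1. Evaluate $x_0$. If all coordinates are frozen, return $x_0$.
2. Evaluate $y=x_0+3KRe_i$ for an unfrozen coordinate $i$. Let $V=f(x_0)-f(y)$. If $V\le0$, return $x_0$.
3. For each $(a,b,c)\in\mathcal E_M^3$, set $\mathcal Z\leftarrow H\cap B_q(x_0,2KR)\cap(x_0+\frac R{MD}\mathbb Z^D)$, and repeat the following until $\mathcal Z$ is empty:
   - Choose a split $(x,h)$ with $x\in H$ of maximum weight under the uniform measure on $\mathcal Z$, for the norm $\ell_q$ and the ratio $K$.
   - Evaluate $x$, and let $\hat g=cR\max\{0,\ b+(f(x_0)-f(x))/V\}^a$.
   - Keep only those $z\in\mathcal Z$ with $\hat g<\|z-x\|_q<K\hat g$.
4. Return the best point evaluated in this call.

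The weight takes finitely many values, so a best split exists. Finding it needs no evaluation of $f$, but it is an auxiliary problem on exponentially many points. IMGPO has no such step.

### 3.4 Relationship to Previous Algorithms

DOO [3] has regret $e^{-\Omega(N)}$ when $\ell$ is known, and SOO [3] has regret $e^{-\Omega(\sqrt N)}$ when it is not. SequOOL [4] improves the latter to $e^{-\Omega(N/\log N)}$, the best published guarantee we know of that needs no knowledge of the smoothness. All three exponents are divided by a packing constant, whose worst case under Assumption 1 is at least $\kappa^D$.

Two works on the Euclidean case are close to ours. For $p=\alpha=2$ and known constants, Bazarova et al. [5] use $(O(\kappa\sqrt D))^D$ evaluations per halving, and $O(D)$ evaluations when $\kappa-1$ is a small multiple of $1/D$. Cabello and Giannopoulos [6] observe an approximate Euclidean distance directly and minimize the length of the search path. They use nets of $(5\kappa)^D$ points, adapt to an unknown $\kappa$, and prove a lower bound of roughly $(\kappa/4)^{D-1}$ on the competitive ratio for $\kappa\ge4$. Our Cover routine is the covering step of these papers.

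Several other ingredients have precedents. Running guesses of the smoothness side by side follows [7]. Measuring query complexity by the best split of a set of hypotheses is a principle from exact and active learning [8, 9]. Annuli and $\ell_\infty$ slabs serve as separators in nearest-neighbor search [10, 11]. Concentration of measure is used to hide an optimizer in [12, 13].

## 4 Analysis

We state the upper bound, the lower bound, and the size of the constant they share. All proofs are in the supplementary material.

**Definition 1.** (Splitting number) For $K>1$, define $\Gamma_p(K)$ by
$$\frac1{\Gamma_p(K)}=\inf_\mu\ \sup_{x\in\mathbb R^D,\,h\ge0}\ \min\big\{\mu(\|z-x\|_p\le h),\ \mu(\|z-x\|_p\ge Kh)\big\},$$
where $\mu$ ranges over the Borel probability measures on $\mathbb R^D$.

The splitting number is at least one and is nondecreasing in $K$. Let $\Delta\in(0,1]$ be the smallest *nonzero* number among the $x_i^*$ and $1-x_i^*$. In particular, $x^*$ may lie on the boundary. We write $C_\alpha,C_p,c_p$ for positive constants that depend only on their subscript.

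**Theorem 1.** Suppose that Assumption 1 holds. For any $s\in(0,1]$, let
$$P=C_\alpha D\big(s^{-1}\ln(2\kappa D/s)\big)^{12},\qquad G=\big(4\kappa e^s\min\{e,D^{1/p}\}\big)^D .$$
Then AEO satisfies $r_N\le L(4D)^\alpha\,2^{-\alpha N/(PG)}$ for all $N\ge1$. For all $N\ge PG\ln(e/\Delta)$, it satisfies
$$r_N\le L\cdot 2^{-\alpha N/(P\,\Gamma_p(\kappa e^{s}))}.$$

**Theorem 2.** Let $s\in(0,1]$ satisfy $\kappa e^{-s}>1$ and $\Gamma_p(\kappa e^{-s})\ge20$. Consider any randomized algorithm, which may know $L,\alpha,\theta,p$ and $f(x^*)$. There is a continuous $f$ satisfying Assumption 1, with $\Delta\ge3/8$, such that with probability at least $1/2$,
$$r_N\ge L\Big(\frac s{16\kappa}\Big)^{\alpha\,(3+20N/\Gamma_p(\kappa e^{-s}))}\qquad\text{for all }N\ge1 .$$

**Theorem 3.** Let $K>1$.

(a) For every $p\in[1,\infty]$,
$$\Big(\frac{K-1}2\Big)^D\le\Gamma_p(K)\le45D\log_2(16KD)\Big(\frac{K+1}2\Big)^D .$$
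For $p=2$, the two $D$th powers can be replaced by $\beta^{D-1}$ and $\beta^D$ respectively, where $\beta=(K+1/K)/2$.

(b) Let $K$ not be an odd integer, and let $k=\lceil\frac{K-1}2\rceil$ and $\zeta=k-\frac{K-1}2$. Then
$$k^D\le\Gamma_\infty(K)\le7\zeta^{-1}D\ln(2K)\,k^D .$$

(c) Let $p<\infty$ and $0<\delta\le1$. Put $\varphi_p(\delta)=\delta^2\ln(2/\delta)$ if $p<2$, and $\varphi_p(\delta)=\delta^p$ if $p\ge2$. Then
$$c_pD\varphi_p(\delta)-C_p\ln(2D)\le\ln\Gamma_p(1+\delta)\le C_pD\varphi_p(\delta)+C_p\ln(2D).$$

Given the parameters, let $\lambda_*$ be the infimum of the $\lambda$ for which some algorithm achieves $r_N=O(\lambda^N)$, with probability above $1/2$, on each $f$ satisfying Assumption 1. The implied constant may depend on $f$. Thus $N_*=1/\ln(1/\lambda_*)$ is the optimal long-run number of evaluations needed to divide the regret by $e$.

**Corollary 1.** Fix $\alpha$ and $p$, and let $D\to\infty$. AEO attains every upper bound below.

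(i) For fixed $\kappa$, we have $N_*\le D^{O(1)}(\frac{\kappa+1}2)^D$. If $\kappa>3$, then also $N_*\ge D^{-O(1)}(\frac{\kappa-1}2)^D$.

(ii) For $1\le p<2$, $N_*$ is polynomially bounded if and only if $\kappa-1=O(D^{-1/2})$.

(iii) For $2\le p<\infty$, $N_*$ is polynomially bounded if and only if $\kappa-1=O((\ln D/D)^{1/p})$.

(iv) For $p=\infty$ and fixed $\kappa<3$, $N_*$ is polynomially bounded. For fixed $\kappa>3$ that is not an odd integer, $N_*=\lceil\frac{\kappa-1}2\rceil^DD^{\pm O(1)}$.

**Remark 1.** (The effect of elimination) Theorem 1 holds surely, uses no prior, and contains no quantity that depends on the run. For $\alpha=1$, the proof in [1] gives $C\approx(9\kappa D^{1/p})^D$. With $s=1/D$, our corresponding constant is at most $D^{O(1)}(\frac{\kappa+1}2)^D$. For every fixed $\kappa>1$, this is exponentially smaller than even $\kappa^D$. It therefore also improves the covering bounds of methods that know all the parameters.

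**Remark 2.** (The effect of the norm) Neither base in Theorem 3(a) can be improved uniformly in $p$ and $K$. By (b), the $\ell_\infty$ norm approaches the lower base just below each odd integer $K\ge3$, and the upper base just above it. For $p=2$, Corollary 1 extends the range of polynomial long-run cost from $\kappa-1=O(1/D)$ in [5] to $O(\sqrt{\ln D/D})$, and shows that it extends no further.

**Remark 3.** (The effect of the boundary) Suppose that $f$ can be evaluated on all of $\mathbb R^D$ and satisfies (1) there. Then clipping and lines 2–3 of Algorithm 1 can be dropped, with $H=\mathbb R^D$. The same proof gives $r_N\le L(4D)^\alpha2^{-\alpha N/(P\Gamma_p(\kappa e^s))}$ for *all* $N$.

On the cube, an exponentially long initial period can be unavoidable even when $N_*$ is polynomial. Take $2<\kappa<3$ and $f(x)=-L\min\{\|x-x^*\|_\infty,1/\kappa\}^\alpha$, with $x^*$ a uniformly random vertex. The $2^D$ possible peaks are disjoint, so the first $N$ evaluations meet the true one with probability at most $N2^{-D}$.

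## 5 Conclusion

We have shown that the splitting number governs the best exponential rate under the assumptions of [1], and that one parameter-free algorithm attains this rate for every $\ell_p$ norm up to a polynomial factor. The lower bound is a worst-case statement, so it does not exclude further gains from a correct GP prior. We have not optimized the degree of the polynomial. The exact base of $\Gamma_p$ for $p\notin\{2,\infty\}$, and the computational cost of reaching the optimal rate, remain open.

# Supplementary Material

Part A proves the regret bounds in terms of the splitting number, and Part B estimates that number. We use four standard facts.

- *Brunn–Minkowski:* $\operatorname{vol}(\frac{A+A'}2)\ge\min\{\operatorname{vol}A,\operatorname{vol}A'\}$ for nonempty compact $A,A'\subset\mathbb R^D$.
- *Clarkson:* $\|\frac{z+z'}2\|_p^p+\|\frac{z-z'}2\|_p^p\le\frac12(\|z\|_p^p+\|z'\|_p^p)$ for $2\le p<\infty$.
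- *Hoeffding:* if $|\xi|\le a$, then $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le e^{t^2a^2/2}$.
- *Ville:* a nonnegative supermartingale that starts at $1$ ever reaches $2$ with probability at most $1/2$.

Unmarked norms and balls are those of $\ell_p$. We begin by describing a measure that has no good split.

**Lemma 1.** (Measure without a good split) Let $1<1/m<\Gamma_p(K)$. There is a probability measure $\mu$ under which every split has weight less than $m$, and for which $\rho(x)=\min\{h\ge0:\mu(B(x,h))\ge m\}$ satisfies the following for all $x$:

(i) $\mu(\|z-x\|<\rho(x))\le m$ and $\mu(\|z-x\|\ge K\rho(x))<m$.

(ii) $\rho$ is 1-Lipschitz, $\rho(x)\ge\rho(0)=1$, and $|\rho(x)-\|x\||\le K$.

In particular, $\mu(\|z\|<K)>1-m$.

*Proof.* Definition 1 provides $\mu$. The first part of (i) follows from the definition of $\rho$, and the second from the split $(x,\rho(x))$. The second part also forces $\rho>0$. The function $\rho$ is 1-Lipschitz by the triangle inequality, and it tends to infinity with $\|x\|$. It therefore has a positive minimum. Translate and scale $\mu$ so that this minimum is $\rho(0)=1$. Then $\rho(x)\le\|x\|+1$. A ball around $x$ of radius at most $\|x\|-K$ lies in $\{\|z\|\ge K\}$ and has mass less than $m$, so $\rho(x)\ge\|x\|-K$. ∎

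## A With a General Splitting Number

**Lemma 2.** (One halving by elimination) Let $s\in(0,1]$, and suppose that
$$g(x)\le\|x-x^*\|_q\le Ke^{-s/2}g(x)\quad\text{on }\Omega.\tag{2}$$
Let $\Lambda=\ln(2K/s)$ and $M\ge C_\alpha\Lambda/s$, with $C_\alpha$ sufficiently large. Let $H$ be the affine hull of the smallest face of $\Omega$ containing $x^*$. Suppose that $x_0\in H\cap\Omega$ and $g(x_0)\le R\le s\Delta/(11K)$. Then Eliminate returns a point of $H\cap\Omega$ with $g\le R/2$, and its number of evaluations is at most
$$2+(2M^2+1)^3\big(1+\Gamma_q(K)D\ln(5KMD)\big).$$

*Proof.* If $H$ is a point, then $x_0=x^*$. Assume otherwise. By (2), $\|x_0-x^*\|_q\le KR$ and $K-1\ge s/2$.

*Number of evaluations.* Some split $(x,h)$ in $\mathbb R^D$ has weight at least $1/\Gamma_q(K)$ on $\mathcal Z$. Let $x'$ be the coordinate projection of $x$ onto $H$. The inner set meets $H$, so $u=\|x-x'\|_q\le h$. Put $h'=(h^q-u^q)^{1/q}$ if $q<\infty$, and $h'=h$ if $q=\infty$. Within $H$, the inner and outer sets of $(x',h')$ contain those of $(x,h)$. For $q<\infty$ this uses $K^qh^q-u^q\ge K^qh'^q$. For $q=\infty$ it uses $u<Kh$ when $h>0$, and $x'=x$ when $h=0$.

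Hence the chosen split has weight at least $1/\Gamma_q(K)$. Whatever $\hat g$ is, the update removes its whole inner set or its whole outer set. Initially $|\mathcal Z|\le(5KMD)^D$, which gives the count.

*No clipping occurs.* Both sets of the chosen split meet $\mathcal Z$, whose diameter is at most $4KR$. Thus $(K-1)h\le4KR$, and
$$\|x-x^*\|_q\le3KR+h\le11KR/s\le\Delta .$$
Also $2KR\le\|y-x^*\|_q\le4KR\le\Delta$. Every point of $H$ within $\Delta$ of $x^*$ belongs to $\Omega$.

*One calibration is accurate.* Suppose, for a contradiction, that every point evaluated in the call has $g>R/2$. By (2), $2R\le g(y)\le4KR$, and so
$$2^\alpha-1\le V/(LR^\alpha)\le(4K)^\alpha .$$
Write $t(x)=(f(x_0)-f(x))/V$, and define
$$a_0=1/\alpha,\qquad b_0=Lg(x_0)^\alpha/V,\qquad c_0=e^{-s/4}(V/L)^{1/\alpha}/R .$$
Then $b_0+t(x)=Lg(x)^\alpha/V$, so these parameters would give $\hat g=e^{-s/4}g(x)$.

Every evaluated $x$ has $R/2<g(x)\le11KR/s$. It follows that $b_0+t(x)\ge2^{-\alpha}b_0$, and that the logarithms of $a_0,b_0,c_0$ and $b_0+t(x)$ are $O_\alpha(\Lambda)$ in absolute value. Therefore $\mathcal E_M^3$ contains a triple $(a,b,c)$ within a factor $e^{1/M}$ of $(a_0,b_0,c_0)$ in each entry. For this triple,
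$$|\ln(b+t(x))-\ln(b_0+t(x))|\le2^{\alpha+2}/M .$$
Consequently, at every step of its loop,
$$\big|\ln\hat g-\ln(e^{-s/4}g(x))\big|=O_\alpha(\Lambda/M)\le s/8 .$$

*One candidate survives.* The initial set $\mathcal Z$ contains a point $z^*$ with $\|z^*-x^*\|_q\le R/M$. Since $\|x-x^*\|_q>R/2$, the ratio $\|x-z^*\|_q/\|x-x^*\|_q$ lies in $[1-2/M,1+2/M]\subset(e^{-s/8},e^{s/8})$. By (2),
$$\hat g\le e^{-s/8}g(x)<\|x-z^*\|_q<Ke^{-3s/8}g(x)\le K\hat g .$$
So $z^*$ is never removed. This contradicts the fact that $\mathcal Z$ becomes empty. ∎

*Proof of Theorem 1.* Take $M=\lceil C_\alpha s^{-1}\ln(2\kappa D/s)\rceil$. Choose the constant large enough that Lemma 2 applies to every $K\le e\kappa$, and that $1/M\le s/8$ and $D^{1/M}\le e^{s/8}$. Choose the guesses with
$$1/p\le1/q\le1/p+1/M,\qquad \kappa e^{5s/8}\le K\le\kappa e^{3s/4}.$$
Since $\|\cdot\|_p\le\|\cdot\|_q\le e^{s/8}\|\cdot\|_p$, condition (2) holds. Moreover, an $\ell_p$ split $(x,h)$ of ratio $Ke^{s/8}$ gives an $\ell_q$ split $(x,e^{s/8}h)$ of ratio $K$ with no smaller weight. Hence $\Gamma_q(K)\le\Gamma_p(\kappa e^s)$.

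Epoch $\tau$ uses at most $\sum_{j\ge1}(j+1)j^2\cdot2^{\tau+1}/(8j^5)\le2^\tau$ evaluations. Put $N'=N/(32M^5)$. If $N'<1$, the first bound follows from $g\le D$. Otherwise, an epoch with $2^\tau>N/4$ is complete after $N$ evaluations, and it gave our triple a budget $n\ge\lfloor N'\rfloor$.

Consider line 2 of this run. If $g(x_0)\le R$, then one point of the cover lies within $R/2$ of $x^*$, and clipping does not increase this distance. So Cover returns a point with $g\le R/2$. By comparing the volumes of lattice cells, the size of the cover is at most $\operatorname{vol}B_q(0,2KD^{1/q})$. This ball lies in both $B_\infty(0,2KD^{1/q})$ and $B_1(0,2KD)$, so its volume is at most
$$\min\{(4KD^{1/q})^D,\ (4KD)^D/D!\}\le G .$$
At least $N'/G-2$ calls are completed. Line 2 therefore ends with $g(x_0)\le R_1$, where $R_1\le4D\,2^{-N'/G}$ is its final radius. This proves the first bound.

Now let $N\ge PG\ln(e/\Delta)$. We may take $P$ to be at least a large multiple of $DM^{12}$. Since $\ln(44DK^2/s)=O(M)$, we obtain $R_1\le s\Delta/(11K^2)$. In particular $\|x_0-x^*\|_q\le KR_1<\Delta/2$. Line 3 thus freezes exactly the coordinates with $x_i^*\in\{0,1\}$, at their correct values. This does not increase the distance to $x^*$, so afterwards $g(x_0)\le KR_1=R\le s\Delta/(11K)$.

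Lemma 2 now applies to every call in line 4. Each call costs at most $F=O(M^7D\,\Gamma_p(\kappa e^s))$ evaluations, so at least $N'/F-2$ calls are completed. We obtain an evaluated point with $g\le\frac4{11}2^{-N'/F}$, which proves the second bound. ∎

For the lower bound, we hide an independent sample from the measure of Lemma 1 at each scale.

*Proof of Theorem 2.* Let $K=\kappa e^{-s}$, $\Gamma=\Gamma_p(K)$ and $\gamma=s/(16\kappa)$. Apply Lemma 1 with $m=2/\Gamma$. Draw $U_1,U_2,\dots$ independently from $\mu$ conditioned on $\|z\|<K$. With $o$ the center of $\Omega$, set
$$x^*=o+\sum_{j\ge1}\gamma^jU_j,\qquad y_j(x)=\gamma^{-j}\Big(x-o-\sum_{i<j}\gamma^iU_i\Big).$$
Then $\|x^*-o\|\le2K\gamma\le1/8$, so $\Delta\ge3/8$.

*The function.* Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on a neighborhood of $[1,K]$ and vanishes outside $[e^{-s/4},Ke^{s/4}]$. Define the following functions of $x$:
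$$w_j=\chi\Big(\frac{\|y_j-U_j\|}{\rho(y_j)}\Big),\qquad g_j=e^{-s/2}\gamma^j\rho(y_j),\qquad g=\sum_{j\ge1}g_jw_j\prod_{i<j}(1-w_i).$$
If $w_j>0$, then $\|y_j-U_j\|\ge e^{-1/4}\ge3/4$. The vector $\gamma^{-j}(x-x^*)$ differs from $y_j-U_j$ by at most $2K\gamma\le s/8$, so their norms agree within a factor $e^{s/4}$. Thus
$$w_j(x)>0\quad\Longrightarrow\quad g_j(x)\le\|x-x^*\|\le\kappa g_j(x).$$
In particular $g(x^*)=0$. Away from $x^*$, $\|y_j\|\to\infty$ locally uniformly, so Lemma 1(ii) gives $w_j=1$ for large $j$, also locally uniformly. There $g$ is locally a finite convex combination of the $g_j$ with continuous weights. Hence $g$ satisfies (1) and is continuous everywhere. We take $f=-Lg^\alpha$.

*Passing one level.* Say that $x$ *hits* level $j$ if $\|y_j-U_j\|\notin[\rho(y_j),K\rho(y_j)]$. Given $U_1,\dots,U_{j-1}$, a fixed point hits level $j$ with probability at most
$$2m/(1-m)\le\pi:=5/\Gamma\le1/4 .$$
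If $x$ fails to hit some level $i\le j$, then $w_i(x)=1$, and hence $g(x)\ge e^{-1/2}\gamma^j\ge\gamma^{j+1}$.

Fix the algorithm's random seed. Let $T_j$ be the index of the first evaluation that hits all the levels $1,\dots,j$, with $T_0=1$. Replacing $w_j$ by $1$ gives a function that depends only on $U_1,\dots,U_{j-1}$. It agrees with $f$ at every point that fails to hit one of these $j$ levels. The runs on the two functions therefore choose the same points up to and including time $T_j$.

Condition on $U_1,\dots,U_{j-1}$, which determine $T_{j-1}$, and suppose $T_{j-1}<\infty$. For each $i\ge0$, the event $T_j=T_{j-1}+i$ requires one fixed point of the modified run to hit level $j$. It has probability at most $\pi$, and so
$$\mathbb E\big[(1-2\pi)^{T_j-T_{j-1}}\mid U_1,\dots,U_{j-1}\big]\le\pi\sum_{i\ge0}(1-2\pi)^i=\tfrac12 .$$

*Passing many levels.* It follows that $2^j(1-2\pi)^{T_j-1}$, read as $0$ when $T_j=\infty$, is a supermartingale starting at $1$. With probability at least $1/2$, it stays below $2$. Since $1-2\pi\ge2^{-4\pi}$, on this event $j<1+4\pi(T_j-1)$ for all $j$. For any $N$, the choice $j=\lceil1+4\pi N\rceil$ then gives $T_j>N$. So the first $N$ evaluations all have $g\ge\gamma^{3+4\pi N}$. Averaging over the seed and applying Fubini's theorem yields one fixed $f$ with the stated property. ∎

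## B With Concrete Norms

For the upper bounds, we take $\mu$ and $\rho$ from Lemma 1, bound $1/m$, and let $1/m$ increase to $\Gamma_p(K)$. All the claimed upper bounds exceed $3$, so we may assume $m\le1/3$. For the lower bounds, we exhibit a measure under which every split has small weight.

*Proof of Theorem 3(a).* Let $\beta=(K+1)/2$, or $\beta=(K+1/K)/2$ if $p=2$. Call a ball *heavy* if its mass is at least $2m$. Let $S_r$ be the set of centers of heavy balls of radius $r$. This set is closed.

We claim that $S_r$ has diameter at most $2\beta r$. Put $A(x,y)=\{z:\|z-x\|\ge K\|z-y\|\}$. If $\rho(x)\le\rho(y)$, then Lemma 1(i) gives $\mu(A(x,y))<2m$. So it suffices, whenever $\|c-c'\|\ge2\beta r$, to find $x,y$ with
$$B(c,r)\subseteq A(x,y)\quad\text{and}\quad B(c',r)\subseteq A(y,x).$$
For $\beta=(K+1)/2$, take $y=c$ and $x=c'$. For $p=2$, use coordinates in which $c'=-c$, and take $y=-x=tc$ with $t=\frac{K^2-1}{K^2+1}$. Since $1-t^2=\beta^{-2}$, expanding squares gives $A(x,y)=B(c,\|c\|/\beta)$, and symmetrically for $A(y,x)$. This proves the claim. Brunn–Minkowski, applied to $S_r$ and $-S_r$, now gives
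$$\operatorname{vol}S_r\le\beta^D\operatorname{vol}B(0,r).\tag{3}$$

Let $Z\sim\mu$, and let $U$ be independent and uniform on $B(0,1)$. For $0\le i\le n:=\lceil D\log_2(8KD)\rceil$, put
$$r_i=\tfrac12(1+1/D)^i,\qquad B_i=B(Z+r_iU,\ r_i).$$
The ball $B_0$ is not heavy, because $\rho\ge1$. Since $r_n\ge4KD$, the ball $B_n$ contains $B(0,K)$ whenever $\|Z\|<K$ and $\|U\|\le1-\frac1{2D}$. So $B_n$ is heavy with probability at least $(1-m)/2\ge1/3$.

If $B_i$ is not heavy and $B_{i+1}$ is, then $Z+r_iU\in S_{r_i(1+2/D)}\setminus S_{r_i}$. The density of $Z+r_iU$ at $c$ is $\mu(B(c,r_i))/\operatorname{vol}B(0,r_i)$, and its numerator is less than $2m$ outside $S_{r_i}$. By (3), this transition has probability at most $2e^2m\beta^D$. Summing over $i$ gives $1/3\le2e^2nm\beta^D$, which is the upper bound.

For the lower bound, take the uniform measure on $B(0,1)$. A split of positive weight has $(K-1)h\le2$, so its inner set has mass at most $h^D\le(\frac2{K-1})^D$.

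For $p=2$, the case $D=1$ is trivial. For $D\ge2$, take the uniform measure on the unit sphere. Splits centered at $0$ have weight zero. For $x\ne0$, on the band $|\langle z,x\rangle|<t\|x\|$, the quantity $\|z-x\|^2/(1+\|x\|^2)$ lies in $(1-t,1+t)$. As $\frac{1+t}{1-t}=K^2$, the band misses the inner set or the outer set. Its complement has mass $\Pr(1-z_1^2\le\beta^{-2})$. The density of $1-z_1^2$ is proportional to $u^{(D-3)/2}(1-u)^{-1/2}$, and the substitution $u=\beta^{-2}v$ bounds this probability by $\beta^{-(D-1)}$. ∎

*Proof of Theorem 3(b).* Under the uniform measure on $\{0,\dots,k-1\}^D$, a split of positive weight has $(K-1)h\le k-1<(K-1)/2$. So $h<1/2$, and its inner set contains only one grid point. This is the lower bound.

For the upper bound, start with the box $[-K,K]^D$, whose mass exceeds $1-m$. Given a box with longest side $2kr$, consider the two slabs of thickness $\zeta r$ at the ends of that side. They are $2(k-\zeta)r=(K-1)r$ apart. Cover the first slab by $k^{D-1}$ cubes of radius $r$ that start at its inner face and extend away from the second slab. Their centers are at distance at least $Kr$ from the second slab. No split has weight $m$ or more, so either the second slab has mass less than $m$, or every one of the cubes does. In both cases, one slab has mass less than $k^{D-1}m$. Remove it and repeat.

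Each step multiplies a longest side by $1-\zeta/(2k)$. After $n=D\lceil(2k/\zeta)\ln(2K)\rceil$ steps, all sides are at most $1$. Since $\rho\ge1$, the remaining box has mass less than $m$. Hence $1/m\le nk^{D-1}+2\le7\zeta^{-1}D\ln(2K)k^D$. ∎

For the upper bounds in part (c), it is enough to distinguish two points at a time. Say that $x$ *separates* $z$ and $z'$ if one of $\|x-z\|$ and $\|x-z'\|$ is at least $K$ times the other.

**Lemma 3.** (Separating pairs) Let $K\le2$. Suppose that a random point $X$ separates $z$ and $z'$ with probability at least $\pi>0$ whenever $\|z\|,\|z'\|\le2$ and $\|z-z'\|\ge1$. Then $\Gamma_p(K)\le7/\pi$.

*Proof.* By Lemma 1, two independent samples from $\mu$ form such a pair with probability at least $1-3m$. A fixed $x$ separates them only if one of the two distances leaves $[\rho(x),K\rho(x))$, which has probability at most $4m$. Thus $(1-3m)\pi\le4m$. ∎

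*Proof of Theorem 3(c) for $p\ge2$.* Let $K=1+\delta$.

*Lower bound.* We use the midpoint argument of [14]. Take the uniform measure on $B(0,1)$ and a split of weight $w>0$. Its two sets are at least $\delta h$ apart. Clarkson's inequality and Brunn–Minkowski, applied to their intersections with the ball, give $w^{p/D}\le1-(\delta h/2)^p$. Also $w^{p/D}\le h^p$. Together these give $1/w\ge(1+(\delta/2)^p)^{D/p}$.

*Upper bound.* If $2\cdot3^p\delta>1$, use part (a). Otherwise, divide the coordinates into $B=\min\{D,\lfloor(2\cdot3^p\delta)^{-p}\rfloor\}$ blocks of size at most
$$k=\lceil D/B\rceil\le1+C_p\delta^pD .$$
On each block, take a $\frac12$-net of the unit ball of $\ell_{p/(p-1)}$ with at most $5^k$ points. For each net point $y$, list all vectors $x$ supported on the block with $|x_i|^{p-1}=|y_i|$. The list is symmetric, lies in $B(0,1)$, and has at most $D10^k$ entries.

Let $z,z'$ be as in Lemma 3. On some block, $z-z'$ has norm at least $B^{-1/p}\ge2\cdot3^p\delta$. So there is a listed $x$, with signs matching those of $z-z'$, such that $\sum_i|x_i|^{p-1}|z_i-z_i'|\ge3^p\delta$.

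For $v\ge0$, the derivative of $t\mapsto|t+v|^p-|t-v|^p$ is at least $2pv^{p-1}$. This follows from convexity of $u^{p-1}$ when $|t|\le v$, and from its superadditivity when $|t|>v$. Hence
$$\big(\|z+x\|^p-\|z'+x\|^p\big)+\big(\|z'-x\|^p-\|z-x\|^p\big)\ge2p3^p\delta .$$
All four distances are at most $3$. If neither $x$ nor $-x$ separated the pair, each bracket would be less than $p3^p\delta$. So Lemma 3, with $X$ uniform on the list, gives $\Gamma_p(K)\le7D10^k$. ∎

*Proof of Theorem 3(c) for $1\le p<2$.* Again let $K=1+\delta$.

*Upper bound.* By monotonicity we may assume $\delta\ge1/D$, and by part (a) that $\varepsilon:=300\delta\le1$. Let $\sigma=1/\log_2(2/\varepsilon)\in(0,1]$. Let $Q$ give mass $\frac\sigma4 2^{-j(p+\sigma)}$ to each of $\pm2^j$ for $j\ge0$, and the remaining mass to $0$. Its $p$th absolute moment is $\frac{\sigma/2}{1-2^{-\sigma}}\le1$, which also shows that $Q$ is well defined.

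We apply Lemma 3, rescaled by $D^{1/p}$, to $X\sim Q^{\otimes D}$. Thus $\|z\|,\|z'\|\le2D^{1/p}$ and $\|z-z'\|^p\ge D$. Let $v_i$ be the least of $1,2,4,\dots$ that is at least $\max\{|z_i|,|z'_i|\}$. Then $\sum_iv_i^p\le33D$. Let $Q^\pm$ be the product measure whose $i$th coordinate equals $\pm\operatorname{sign}(z_i-z'_i)v_i$ with probability $\varepsilon$, and is otherwise drawn from $Q$. Here $\operatorname{sign}0=1$.

By superadditivity of $u^p$, the mean of $\|X-z'\|^p-\|X-z\|^p$ under $Q^+$ exceeds its mean under $Q^-$ by at least $2\varepsilon\|z-z'\|^p\ge2\varepsilon D$. After exchanging $z$ and $z'$ if necessary, its mean under $Q^+$ is at least $\varepsilon D$. Also $\mathbb E_{Q^+}\|X-z\|^p\le2(34D+4D)$ and $K^p-1\le3\delta$. Therefore
$$W:=\|X-z'\|^p-K^p\|X-z\|^p\quad\text{satisfies}\quad\mathbb E_{Q^+}W\ge72\delta D .$$
If $W>0$, the triangle inequality gives $\|X-z'\|\le2\|z-z'\|/\delta$. So $W\le64D/\delta^2$ always, and hence $Q^+(W>0)\ge\delta^3$.

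It remains to change the measure. Put $u_i=\varepsilon^2v_i^p$. Since $\varepsilon^{-\sigma}\le2$, we have $v_i^\sigma\le4u_i^\sigma\le4(1+u_i)$. In coordinate $i$, the likelihood ratio of $Q^+$ to $Q$ has second moment under $Q$ at most
$$1+4\varepsilon^2v_i^{p+\sigma}/\sigma\le1+16u_i(1+u_i)/\sigma\le e^{16u_i/\sigma}.$$
By Cauchy–Schwarz, $Q^{\otimes D}(W>0)\ge\delta^6\exp(-528\varepsilon^2D/\sigma)$. The event $W>0$ implies separation, so Lemma 3 gives the upper bound.

*Lower bound.* We may assume $D\ge6400$ and $\delta\ge D^{-1/2}$, since otherwise $\Gamma_p\ge1$ suffices. Let
$$J=1+\Big\lfloor\frac{2-p}p\log_2\frac1\delta\Big\rfloor\ge c_p\ln(2/\delta).$$
Let $Z$ have independent coordinates, each equal to each of $\pm2^j$ with probability $2^{-jp}/4$ for $0\le j<J$, and to $0$ otherwise. Then $|Z_i|\le\delta^{-(2-p)/p}$, so $\|Z\|^p\le D^{3/2}$, while $\mathbb E\|Z\|^p=DJ/2$. Thus $\Pr(\|Z\|^p\ge DJ/4)\ge1/(4\sqrt D)$. By pigeonhole, there is an $A\ge DJ/4$ for which the event
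$$E=\{A\le\|Z\|^p\le A+1\}$$
has probability at least $1/(4D^2)$. Our measure is the law of $Z$ given $E$.

Fix $x$, and work first without the conditioning. Put $\xi_i=|Z_i-x_i|^p-|Z_i|^p-|x_i|^p$. By the mean value theorem,
$$|\xi_i|\le5\min\{|Z_i|,|x_i|\}\max\{|Z_i|,|x_i|\}^{p-1}.$$
Because $p<2$, summing two geometric series gives a bound that does not depend on $J$:
$$\mathbb E\xi_i^2\le25\sum_{2^j\le|x_i|}2^{j(2-p)}|x_i|^{2p-2}+25\sum_{2^j>|x_i|}2^{j(p-2)}|x_i|^2\le C_p|x_i|^p .$$
If $|x_i|\le\delta^{-2/p}$, then $|\xi_i|\le5/\delta$. Otherwise $|\xi_i|\le5|x_i|^{p/2}$. Use $e^u\le1+u+u^2$ for $|u|\le1$ in the first case, and Hoeffding's lemma in the second. In both cases,
$$\mathbb Ee^{t(\xi_i-\mathbb E\xi_i)}\le e^{C_pt^2|x_i|^p}\qquad\text{for }|t|\le\delta/10 .$$
Let $T=A+\|x\|^p\ge DJ/4$. Chernoff's bound, with $|t|$ a small multiple of $\delta$, gives
$$\Pr\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>\delta T/20\Big)\le2e^{-c_p\delta^2DJ}.\tag{4}$$

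Let $Y=T+\sum_i\mathbb E\xi_i=A-DJ/2+\mathbb E\|Z-x\|^p$. By symmetry and convexity, $\mathbb E\|Z-x\|^p\ge\max\{DJ/2,\|x\|^p\}$. Hence $Y\ge\max\{A,\|x\|^p-A\}\ge T/3$. On $E$, and outside the event in (4),
$$\big|\|Z-x\|^p-Y\big|\le\delta T/20+1\le\delta T/10\le0.3\,\delta Y .$$
Since $\frac{1+0.3\delta}{1-0.3\delta}<1+\delta\le K^p$, these outcomes cannot meet both sets of a split centered at $x$. Every split therefore has weight at most $8D^2e^{-c_p\delta^2DJ}$. ∎

*Proof of Corollary 1.* Theorems 1 and 2 with $s=1/D$ give
$$\frac{\Gamma_p(\kappa e^{-1/D})}{20\alpha\ln(16\kappa D)}\le N_*\le\frac{P\,\Gamma_p(\kappa e^{1/D})}{\alpha\ln2}.$$
The first inequality holds when $\kappa e^{-1/D}>1$ and its numerator is at least $20$.

For fixed $\kappa$, the factors $e^{\pm1/D}$ change the $D$th powers in (i) by bounded factors. If $\kappa$ is not an odd integer, they eventually leave $k$ unchanged and keep $\zeta$ bounded away from zero. Theorem 3(a) and (b) now give (i) and (iv).

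For (ii) and (iii), Theorem 3(c) shows that, for $\delta\le1$, $\Gamma_p(1+\delta)$ is polynomially bounded exactly when $D\varphi_p(\delta)=O(\ln D)$. This is equivalent to the stated thresholds, and monotonicity of $\Gamma_p$ covers $\delta>1$. A change of $O(1/D)$ in $\delta$ affects neither threshold. ∎
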